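# Event-triggered single-master multi-slave teleoperation with diverging inter-event times under square-integrable forces and arbitrary bounded delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Liu, Dong and Johansson synchronized uncertain single-master multi-slave (SMMS) teleoperators with event-triggered torques under the Try-Once-Discard (TOD) protocol. Their theorem needs delay-dependent linear matrix inequalities (LMIs), and they left open a uniform lower bound on the inter-event times. We give a different controller that removes the LMIs and settles this question. We assume linearly parameterized revolute manipulators, continuous local measurements, overdamped virtual systems and square-integrable external forces. The delays and the spacing of the network slots are bounded, but the bounds are arbitrary and unknown. The controller achieves asymptotic synchronization, with a minimum inter-event time that is uniform over bounded sets of initial states and force energies. Moreover, the inter-event times tend to infinity, and each torque is updated $O(t/\ln t)$ times in $[0,t]$. An example with three pendulums shows that no deterministic causal controller with piecewise constant torques can guarantee a smaller order.

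## I. Introduction

In an SMMS teleoperation system, one operator moves several remote manipulators through a shared network. Scheduling protocols such as TOD [3] decide which slave may use the network. Event-triggered mechanisms decide when a packet is sent or a torque is changed. The aim is to synchronize the manipulators with as few of these actions as possible.

Synchronization under TOD scheduling was studied in [2]. Li *et al.* [1] added parameter adaptation and event-triggering. Their Theorem 1 gives synchronization and excludes Zeno behavior for forces in $\mathcal L_2\cap\mathcal L_\infty$. It requires LMIs that tie the gains to the delays and the transmission intervals, delay derivatives below one, and a globally Lipschitz regressor. Its lower bound on the inter-event times decays exponentially with time, and Remark 2 of [1] asks for this drawback to be removed.

Other work addresses parts of the problem. Wang [4] obtained delay-independent teleoperation with continuously updated torques. Abdessameud *et al.* [5] allowed intermittent communication, with gains that depend on a bound on the age of the received data. Linear consensus is known to tolerate arbitrary bounded delays [6], [7]. These results do not directly cover TOD, which can leave a slave unserved for arbitrarily long.

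On the actuator side, Liu *et al.* [8] gave an adaptive event-triggered law for Euler–Lagrange agents, with inter-event times bounded below on each finite horizon. Zhu and Chen [9] obtained asymptotic stabilization with a positive minimum inter-event time, and extended their method to two classes of adaptive problems. Both works emulate a continuous feedback. We know of no earlier result in which the inter-event times of uncertain, externally forced manipulators tend to infinity.

Under the assumptions of Section II and for forces in $\mathcal L_2$, the contributions are as follows.

- We prove synchronization with event-triggered control and communication acting together. The only gain condition is that each virtual system is overdamped. It does not involve the delays, the slot spacing, the number of slaves or the TOD weights.
- We prove a minimum inter-event time that is uniform in time and over bounded sets of initial states and force energies. The inter-event times tend to infinity, and the number of torque updates is $O(t/\ln t)$. Neither persistent excitation nor a known parameter bound is needed.
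- We prove that the order $t/\ln t$ is optimal in the worst case among deterministic causal controllers with piecewise constant torques.

*Notations.* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_2$ is the $\mathcal L_2$ norm on $[0,\infty)$. The letter $K$ denotes a constant $\ge1$ that may change from line to line. It depends only on the manipulators, the formation, the design parameters, the network bounds $h,d$, and an upper bound on the initial states and the $\mathcal L_2$ norms of the forces. The controller does not know $K$. A signal $g$ is called *Hölder* if $|g(t)-g(s)|\le K|t-s|^{1/2}$ for $|t-s|\le1$.

## II. Preliminaries and problem formulation

### A. Dynamic models

For $z\in\mathcal M=\{m,s1,\dots,sN\}$, manipulator $z$ obeys

$$M_z(q_z)\ddot q_z+C_z(q_z,\dot q_z)\dot q_z+G_z(q_z)=\tau_z+f_z, \tag{1}$$

where $q_z\in\mathbb R^n$, $\tau_z$ is the control torque and $f_z$ is the external force. As in [1], the joints are revolute, and each manipulator measures its own $q_z,\dot q_z$ continuously. We use the following standard properties.

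- **P1.** $M_z(q)$ is symmetric, bounded and uniformly positive definite.
- **P2.** $\dot M_z-2C_z$ is skew-symmetric.
- **P3.** There are known functions $M_z(q,\vartheta)$, $C_z(q,v,\vartheta)$, $G_z(q,\vartheta)$, linear in $\vartheta$, which give the terms of (1) at an unknown $\vartheta=\theta_z$. Here $M_z$ is symmetric and $C_z$ is linear in $v$. Their coefficients are $C^2$ in $q$ and bounded together with their first two derivatives.

The last condition holds for revolute arms because the coefficients are trigonometric polynomials.

### B. Description of data transmission under communication constraints

Each manipulator runs a virtual system with position $x_z$. The network is available at *slots* $0=s_0<s_1<\cdots$, with $s_k\to\infty$. The *register* $\hat x_z(t)$ holds the last value of $x_z$ sent at or before $t$, and equals zero before the first transmission.

**Definition 1.** Fix weights $Q_i>0$ and a threshold $\delta(t)\ge0$. At slot $s_k$, let $\eta_z=\hat x_z(s_k^-)-x_z(s_k)$. The TOD protocol selects any slave $i$ maximizing $|\sqrt{Q_i}\,\eta_{si}|$. This slave transmits if the maximum is at least $\delta(s_k)$. The master transmits if $|\eta_m|\ge\delta(s_k)$.

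For a constant $\delta_0\ge0$, we take

$$\delta(t)=\begin{cases}\delta_0\,j^{-1/4}, & j^3+j<t<(j+1)^3,\quad j=1,2,\dots,\\ 0,&\text{otherwise.}\end{cases} \tag{2}$$

The choice $\delta_0=0$ gives the time-triggered communication of [1, Theorem 1].

**Assumption 1.** $s_{k+1}-s_k\le h$ for some $h<\infty$.

**Assumption 2.** The forward and backward delays $T_{mi}(t),T_{si}(t)$ are measurable and take values in $[0,d]$ for some $d<\infty$.

### C. Problem formulation

Let $\gamma_1,\dots,\gamma_N$ be formation offsets with $\sum_i\gamma_i=0$. We seek piecewise constant torques such that

$$q_m-(q_{si}-\gamma_i)\to0\quad(1\le i\le N),\qquad \dot q_z\to0\quad(z\in\mathcal M). \tag{3}$$

The times at which $\tau_z$ is updated are the *events* of manipulator $z$. A *hold* is the interval from one event to the next. The number of events in $[0,t]$ is $\mathcal N_z(t)$.

## III. Main results

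### A. Event-triggered communication

The virtual systems are

$$\ddot x_z=-\alpha_z\dot x_z-\beta_z(x_z-\pi_z)+w_z, \tag{4}$$

$$\pi_m=\frac1N\sum_{i=1}^N\hat x_{si}(t-T_{si}),\qquad \pi_{si}=\hat x_m(t-T_{mi})+\gamma_i .$$

These are the systems of [1], except that the spring term $\kappa_z(q_z-x_z)$ is replaced by a force estimate $w_z$, defined in (11). We require

$$\alpha_z>0,\qquad \beta_z>0,\qquad \alpha_z^2\ge4\beta_z. \tag{5}$$

Then $s^2+\alpha_zs+\beta_z=(s+a_z)(s+b_z)$ with $a_z,b_z>0$. Setting $y_z=x_z+\dot x_z/a_z$ gives

$$\dot x_z=a_z(y_z-x_z),\qquad \dot y_z=b_z(\pi_z-y_z)+w_z/a_z. \tag{6}$$

When analyzing the network, we subtract $\gamma_i$ from $x_{si},y_{si},\hat x_{si},\pi_{si}$. This removes the offsets and leaves $\pi_m$ unchanged.

Let $\mathcal B(t)$ be the smallest coordinate box containing all $x_z(t)$, $y_z(t)$ and $\hat x_z(s)$, $t-d\le s\le t$. Let $D(t)$ be its longest side. By (6), $|\dot x_z|\le KD$ and $|\ddot x_z|\le KD+|w_z|$. For an interval $I$, put

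$$\mathcal E(I)=\int_I|w|+\sup_I\delta,\qquad w=\operatorname{col}\{w_z\}.$$

**Lemma 1.** *Under Assumptions 1–2 and (5), there are $L,K$ such that, for every locally integrable $w$ and all $t\ge t_0\ge0$,*

$$D(t)\le D(t_0)+K\int_{t_0}^t|w|,\qquad D(t+L)\le\tfrac12D(t)+K\mathcal E([t,t+L]). \tag{7}$$

*Proof.* **Step 1: invariance.** Fix a coordinate. Let $U(t)$ be the upper end of $\mathcal B(t_0)$ plus $\int_{t_0}^t\sum_z|w_z|/a_z$. While the register values being read are at most $U$, (6) gives $\frac{d}{dt}(y_z-U)\le-b_z(y_z-U)$. Hence $y_z\le U$, and then $x_z\le U$.

Registers only copy values of $x_z$, so these bounds persist by induction over the slots. Lower bounds are symmetric. Thus $\mathcal B(t)$ lies within $K\int_{t_0}^t|w|$ of $\mathcal B(t_0)$, which proves the first inequality.

Call $I=[t_0,t_1]$ *contracting* if $D(t_1)\le\frac12D(t_0)+K\mathcal E(I)$, and write $\bar\delta=\sup_I\delta$.

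**Step 2: small motion gives accurate registers.** Suppose all $x_z,y_z$ stay in one box of side $\sigma$ during the last $(N+1)h+d$ time units of $I$. The first $(N+1)h$ of these contain $N+1$ slots. Either no slave transmits at one of them, or some slave transmits twice.

In the first case, all weighted slave errors at that slot are below $\bar\delta$. In the second, the repeating slave has error at most $\sqrt n\,\sigma$ at its second transmission, and its weighted error is the largest. The master's error is at most $\bar\delta$ after every slot. Later transmissions only write points of the box. Therefore

$$D(t_1)\le K_0(\sigma+\bar\delta), \tag{8}$$

where $K_0$ depends only on $n$ and the $Q_i$.

**Step 3: slaves that are served regularly or not at all.** Fix $B>0$. Suppose that each slave in a set $S$ transmits in every closed subinterval of $I$ of length $B$, and that the other slaves never transmit in $I$. We show that $I$ is contracting if it has a suitable length $L(B)\ge B$.

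Put $B'=B+h+d$ and let $t\ge t_0+B'$. A register of a slave in $S$, read at time $t$, is a value of its state at a slot in $[t-B',t]$. The same holds for the master up to an error $\bar\delta$. If $|S|<N$, the silent registers contribute $(1-|S|/N)c$ to $\pi_m$, where $c$ is their constant average.

Fix these reading times. Then (6) is a linear delay system. Its *nominal* solution has the same history on $[t_0,t_0+B']$, with $w$ and the master's register error set to zero. By the argument of Step 1, the true and nominal solutions differ by at most $K(1+|I|)\mathcal E(I)$. Also, the nominal solution never leaves the box spanned by its last $B'$ units of history and by $c$, when $c$ is present.

This box shrinks by the usual consensus argument [6], [7]. Fix a time $t$ and a coordinate, and translate its range to $[0,R]$. Take $c$ as the root if $|S|<N$, and $y_m$ otherwise. After a reflection, the root is at least $R/2$ at time $t$. It then stays at least $\frac R2e^{-5b_m(B'+1)}$ until $t+5(B'+1)$.

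Every state is reached from the root along at most four edges of

$$c\to y_m\to x_m\to y_{si}\to x_{si},$$

and each edge has weight at least $1/N$. Suppose a node stays at least $p$ from time $t'$ until $t+5(B'+1)$. By (6), its successor stays at least $p(1-e^{-\underline a})/N$ from time $t'+B'+1$, where $\underline a=\min_z\{a_z,b_z\}$. Hence all nodes are at least $\chi R$ on $[t+4(B'+1),t+5(B'+1)]$, for a fixed $\chi\in(0,1)$. So the box shrinks by the factor $1-\chi$ every $5(B'+1)$ time units.

Choose $r$ with $K_0(1-\chi)^r\le\frac12$, and set $L(B)=B'+5r(B'+1)+(N+1)h+d$. Step 2 applies with $\sigma=(1-\chi)^rD(t_0)+K\mathcal E(I)$, and (8) shows that $I$ is contracting.

**Step 4: induction on the number of transmitting slaves.** Put $L_0=L(1)$ and $L_k=L(L_{k-1})$. We claim that an interval $I$ of length $L_k$ in which at most $k$ distinct slaves transmit is contracting. For $k=0$ this is Step 3.

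Let $k\ge1$. If at most $k-1$ slaves transmit in some subinterval of length $L_{k-1}$, that subinterval is contracting, and so is $I$ by Step 1. Otherwise exactly $k$ slaves transmit in $I$, and each does so in every such subinterval. Then Step 3 applies with $B=L_{k-1}$. Taking $L=L_N$ completes the proof. ∎

### B. Event-triggered control

Every manipulator runs the following controller, so we omit the index $z$. Put

$$\tilde q=q-x,\qquad \xi=\operatorname{col}\{\tilde q,\dot q\}.$$

The controller has an identifier and two modes. *Recovery episodes* make $\xi$ small. *Planning cycles* then keep it small with long holds.

**Identifier.** We use the filtered regressor of [10]. Define matrices $\Psi,\Omega$, functions of $(q,\dot q)$, by

$$\Psi\vartheta=M(q,\vartheta)\dot q,\qquad \Omega\vartheta=\big(\dot M(q,\vartheta)-C(q,\dot q,\vartheta)\big)\dot q-G(q,\vartheta).$$

Let $\dot Z=-Z+\Psi+\Omega$ with $Z(0)=\Psi(0)$, and $\dot\tau_F=-\tau_F+\tau$ with $\tau_F(0)=0$. Put $W=\Psi-Z$ and $\rho(t,\vartheta)=W(t)\vartheta-\tau_F(t)$. For every constant $\vartheta$,

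$$\frac d{dt}(\Psi\vartheta)=\Omega\vartheta+\tau+\dot\rho(t,\vartheta)+\rho(t,\vartheta). \tag{9}$$

By (1), $\rho(\cdot,\theta)$ is $f$ filtered by $1/(s+1)$. In particular, $\|\rho(\cdot,\theta)\|_2\le\|f\|_2$.

Define the compact convex sets

$$\Theta(R)=\{\vartheta:\ |\vartheta|\le R,\ \ M(q,\vartheta)\ge R^{-1}I\ \text{ for all }q\}.$$

Choose any $R_0\ge1$ and $\hat\theta_0\in\Theta(R_0)$. The parameters of any physical arm of the same structure will do, with $R_0$ large enough. With a gain $\mu>0$, compute at time $l+1$, for $l=0,1,\dots$,

$$F_l=\min_{\vartheta\in\Theta(R_l)}\Big\{|\vartheta-\hat\theta_l|^2+\mu\int_l^{l+1}|\rho(t,\vartheta)|^2dt\Big\},\qquad R_{l+1}=R_l+\min\{1,F_l\}. \tag{10}$$

Let $\hat\theta_{l+1}$ be the minimizer, and put $\hat\theta(t)=\hat\theta_l$ on $[l,l+1)$. Batch least squares is combined with certainty equivalence in [11], and expanding constraint sets are familiar from [12].

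As in momentum observers [13], the residual serves as the force estimate. With $g,\bar w>0$, set

$$w(t)=g\,\operatorname{sat}\rho(t,\hat\theta(t)),\qquad \operatorname{sat}v=\frac{v}{\max\{1,|v|/\bar w\}}. \tag{11}$$

**Recovery episodes.** This mode is essentially the adaptive law of [1], with its threshold restarted. Fix $\lambda,\kappa,\epsilon_0,\nu>0$ and $\Gamma>0$. Let $r=\dot q+\lambda\tilde q$, and define $Y$ by

$$Y\vartheta=\lambda M(q,\vartheta)\dot{\tilde q}+\lambda C(q,\dot q,\vartheta)\tilde q-G(q,\vartheta).$$

In an episode starting at $t_r$, put

$$u=-\kappa r-Y\varphi,\qquad \dot\varphi=\Gamma Y^Tr,\qquad \varphi(t_r)=\hat\theta(t_r).$$

After an event $t_k$, hold $\tau=u(t_k)$ until the first time at which

$$|u-\tau|\ge\tfrac\kappa2|r|+\epsilon_0e^{-\nu(t-t_r)}\qquad\text{or}\qquad t=t_k+1. \tag{12}$$

**Plans.** At a planning time $t_a$, freeze $\bar x=x(t_a)$ and $\vartheta=\hat\theta(t_a)$. The *model* is (1) with parameter $\vartheta$ and $f=0$, written in the state $\zeta=\operatorname{col}\{q-\bar x,\dot q\}$. Put

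$$A=-M(\bar x,\vartheta)^{-1}\partial_qG(\bar x,\vartheta),\qquad \mathcal A=\begin{bmatrix}0&I\\A&0\end{bmatrix},$$

$$P_H=\int_0^He^{\mathcal As}\begin{bmatrix}0\\I\end{bmatrix}ds,\qquad \mathcal C_H=\begin{bmatrix}e^{\mathcal AH}P_H&P_H\end{bmatrix}.$$

For an integer *level* $j\ge1$, choose $H\in[j,j+1]$ maximizing $|\det\mathcal C_H|$. The proof of Lemma 3 shows that this maximum is positive for every $A$. Define

$$\operatorname{col}\{v_1,v_2\}=-\mathcal C_H^{-1}e^{2\mathcal AH}\xi(t_a),\qquad u_i=G(\bar x,\vartheta)+M(\bar x,\vartheta)v_i. \tag{13}$$

This is the two-step deadbeat control of the linearized model. Let $\zeta(s)$ solve the nonlinear model from $\zeta(0)=\xi(t_a)$, with torque $u_1$ on $[0,H)$ and $u_2$ on $[H,2H]$. Level $j$ is *admissible* if

$$\max_{[0,2H]}|\zeta|\le e^{-j-2},\qquad \max_{i=1,2}|u_i-G(\bar x,\vartheta)|\le e^{-j-2},\qquad |\zeta(2H)|\le\tfrac12|\xi(t_a)|. \tag{14}$$

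If $\xi(t_a)\ne0$, only the finitely many levels $j\le\ln(1/|\xi(t_a)|)$ need testing. If $\xi(t_a)=0$, we declare level $\infty$ admissible, with $H=\infty$ and $u_1=G(\bar x,\vartheta)$.

**Planning cycles.** A cycle starting at $t_a$ executes the plan of the largest admissible level $j$. It ends at $t_a+2H$, unless one of two rules ends it earlier.

First, the cycle ends as soon as

$$|\xi(t)|\ge e^{-(t-t_k)}, \tag{15}$$

where $t_k$ is the start of the current hold. This rule has priority at $t_a+H$. Thresholds that decrease from the last event appear in [14].

Second, the cycle ends at $t=t_a+H$, without applying $u_2$, if

$$|u_2-G(x(t),\hat\theta(t))|>e^{-j}. \tag{16}$$

**Switching.** Episode 1 starts at $t=0$. Episode number $\iota$ ends at the first event generated by (12) at which $|\xi|\le1/\iota$ and some level is admissible. A cycle then starts. When a cycle ends, another cycle starts if some level is admissible. Otherwise the next episode starts.

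For the analysis, we measure the perturbation on the *window* $[l,l+1]$ by

$$\omega_l=\sup_{[l,l+1]}|\rho(\cdot,\hat\theta_l)|+|\hat\theta_{l+1}-\hat\theta_l|+\sup_{[l,l+1]}|\dot x|.$$

Lemmas 2–4 assume P1–P3, Assumptions 1–2, (5), and $f_z\in\mathcal L_2$ for all $z$.

**Lemma 2.** *The solution exists on $[0,\infty)$, with finitely many events in bounded intervals. The quantities $R_l,\hat\theta,\varphi,D,\xi,\tau$ are bounded by $K$. The signal $\xi$ is Hölder, and so is $u$ within each episode. Every hold in a cycle lasts at least $1/K$. Moreover, $D(t)\to0$ and, for every episode $I$,*

$$\|w\|_2\le K,\qquad \sum_l\omega_l^{13}\le K,\qquad \int_I|\xi|^{13}\le K. \tag{17}$$

*Proof.* We first work on the maximal interval of existence.

**Step 1: the identifier.** Fix $R^*\ge R_0$ with $\theta\in\Theta(R^*)$. The cost in (10) minus $|\vartheta|^2$ is convex. So, whenever $R_l\ge R^*$, comparing the minimizer with $\theta$ gives

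$$F_l+|\theta-\hat\theta_{l+1}|^2\le|\theta-\hat\theta_l|^2+\mu\int_l^{l+1}|\rho(t,\theta)|^2dt.$$

At the first such index, if there is one, $R_l\le R^*+1$. From that index on, the $F_l$ sum to at most $(2R^*+1)^2+\mu\|f\|_2^2$. Hence $R_l\le K$ and $\hat\theta_l\in\Theta(K)$ for all $l$.

**Step 2: boundedness.** Since $w$ and $\delta$ are bounded, Lemma 1 bounds $D$, $\dot x$ and $\ddot x$. In a cycle, (15) gives $|\xi|\le1$ and (14) bounds $\tau$. Every episode therefore starts with $|\xi|+|\varphi|\le K$.

In an episode, $M\dot r+Cr+\kappa r=Y(\theta-\varphi)+\tau-u+f$. Let

$$V=\tfrac12r^TMr+\tfrac12(\theta-\varphi)^T\Gamma^{-1}(\theta-\varphi).$$

By P2, (12) and Young's inequality,

$$\dot V\le-\tfrac\kappa4|r|^2+\tfrac1\kappa\big(\epsilon_0e^{-\nu(t-t_r)}+|f|\big)^2.$$

Thus $r$, $\varphi$ and $\int_I|r|^2$ are bounded by $K$. The equations

$$\dot{\tilde q}=-\lambda\tilde q+r-\dot x,\qquad \dot q=r-\lambda\tilde q \tag{18}$$

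then bound $\xi$, and hence $u$ and $\tau$.

In both modes, (1) now gives $|\dot\xi|\le K(1+|f|)$. In an episode, P3 also gives $|\dot u|\le K(1+|f|)$. The Hölder bounds follow from the Cauchy–Schwarz inequality.

**Step 3: global existence.** A hold in a cycle starts with $|\xi|\le e^{-1}$ and has planned length at least one. If (15) ends it after a time $s\le\frac12$, then $e^{-1/2}-e^{-1}\le K\sqrt s$. So it lasts at least $1/K$. By (12), a hold in an episode that ends at time $t$ has length at least

$$e^{-2\nu(t-t_r)}/K. \tag{19}$$

Events therefore cannot accumulate. With Step 2, this gives global existence.

**Step 4: summability.** The signals $W,\tau_F,\dot\tau_F$ are bounded, and $|\dot W|\le K(1+|f|)$. Testing (10) with $\hat\theta_l$ gives $F_l\le K$. Hence

$$\sum_lF_l\le K\sum_l\min\{1,F_l\}\le K.$$

Since $\rho(t,\hat\theta_l)=\rho(t,\hat\theta_{l+1})+W(\hat\theta_l-\hat\theta_{l+1})$, we have

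$$|\hat\theta_{l+1}-\hat\theta_l|^2+\int_l^{l+1}|\rho(t,\hat\theta_l)|^2dt\le KF_l.$$

This proves $\|w\|_2\le K$.

The function $\rho(\cdot,\hat\theta_l)$ is bounded and Hölder. If its largest norm on the window is $p$, its norm is at least $p/2$ on a subinterval of length $p^2/K$. Thus $p^4\le KF_l$.

By (2), $\delta(t)\le K(1+t)^{-1/12}$. So the sequence $\mathcal E([lL,(l+1)L])$ has $\ell^{13}$ norm at most $K$. By (7), the same holds for the sequence $\sup_{[l,l+1]}D$. This gives $D\to0$ and the second bound in (17). Finally, $r$ and $\dot x$ have $\mathcal L_{13}(I)$ norm at most $K$, so (18) gives the third bound. ∎

**Lemma 3.** *There is an integer $K_1\ge1$, with the same dependence as $K$, such that the following hold.*

*(a) If $|\xi(t_a)|\le e^{-K_1j}$, then level $j$ is admissible at $t_a$.*

*(b) Suppose $\omega_l\le\varepsilon$ on all windows meeting $[t_0,t_0+s]$. Let $\zeta$ solve the model frozen at $t_0$, under a torque $\tau^p$, with $|\zeta|\le1$ on $[0,s]$. Then*

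$$|\xi(t_0+s)-\zeta(s)|\le e^{K_1(s+1)}\Big(|\xi(t_0)-\zeta(0)|+\sup_{0\le\sigma<s}|\tau(t_0+\sigma)-\tau^p(\sigma)|+\varepsilon\Big). \tag{20}$$

*Also, $G(x,\hat\theta)$ changes by at most $e^{K_1(s+1)}\varepsilon$ between $t_0$ and $t_0+s$.*

*Proof.* (a) We first make the classical avoidance of pathological sampling periods [15] quantitative. Let $E_i=\sum_{k\ge0}A^kH^{2k+i}/(2k+i)!$ for $i=0,1,2$. These matrices commute and satisfy $E_1^2-AE_2^2=2E_2$. Moreover,

$$\mathcal C_H=\begin{bmatrix}E_0E_2+E_1^2&E_2\\AE_1E_2+E_0E_1&E_1\end{bmatrix}.$$

Therefore

$$\det\mathcal C_H=\det(2E_1E_2)=\prod_{\varsigma^2}\frac{4\sinh(H\varsigma)\sinh^2(H\varsigma/2)}{\varsigma^3}.$$

The product is over the $n$ eigenvalues $\varsigma^2$ of $A$, and the factor for $\varsigma=0$ is $H^3$.

Write $\varsigma=\varsigma_1+\mathrm i\varsigma_2$. Since $\vartheta\in\Theta(K)$, we have $|\varsigma|\le K$. Let $0<c\le\frac12$. The inequality $|\sin(H\varsigma_2)|<c|\varsigma_2|$ forces $\varsigma_2\neq0$ and puts $H$ within $\pi c/2$ of $(\pi/|\varsigma_2|)\mathbb Z$. It thus holds on a subset of $[j,j+1]$ of measure at most $Kc$.

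For a fixed small $c$, some $H\in[j,j+1]$ avoids all $n$ of these sets. We have $|\sinh(a+\mathrm ib)|^2=\sinh^2a+\sin^2b$ and $|\sin(b/2)|\ge\frac12|\sin b|$. Hence, for this $H$,

$$|\sinh(H\varsigma)|\ge c|\varsigma|,\qquad |\sinh(H\varsigma/2)|\ge c|\varsigma|/2.$$

So the maximizing $H$ satisfies $|\det\mathcal C_H|\ge c^{3n}$. By Cramer's rule, $|v_i|\le e^{Kj}|\xi(t_a)|$.

For $|\zeta|\le1$, P3 lets us write the model under $u_i$ as

$$\dot\zeta=\mathcal A\zeta+\operatorname{col}\{0,v_i\}+\mathcal R,\qquad |\mathcal R|\le K(|\zeta|^2+|\zeta||v_i|).$$

Suppose $|\xi(t_a)|\le e^{-K_1j}$ with $K_1$ large. Gronwall's inequality and continuation give $|\zeta|\le e^{Kj}|\xi(t_a)|$ on $[0,2H]$, with $K$ independent of $K_1$. By (13), the linear part of the solution vanishes at $2H$. Hence $|\zeta(2H)|\le e^{Kj}|\xi(t_a)|^2$. All of (14) follows for $K_1$ large enough.

(b) Let $\bar x=x(t_0)$ and $\vartheta=\hat\theta(t_0)$. On $[t_0,t_0+s]$,

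$$|x-\bar x|+|\hat\theta-\vartheta|+|\rho(\cdot,\vartheta)|\le K(s+1)\varepsilon.$$

This gives the assertion about $G$.

The model satisfies (9) with torque $\tau^p$ and without the terms in $\rho$. Integrate both equations and subtract, so that $\dot\rho$ contributes only boundary values. Both velocities are bounded. On bounded sets of velocities, $\Psi\vartheta$ and $\Omega\vartheta$ are uniformly Lipschitz in $(q,\dot q)$, and $M(q,\vartheta)\ge I/K$. The position difference is its initial value plus the integral of the velocity difference.

Let $\Delta$ be the norm of the difference of the two states, and $\Delta_\tau$ the supremum in (20). We obtain

$$\Delta(\sigma)\le K\Big(\Delta(0)+\int_0^\sigma\Delta+s\Delta_\tau+(s+1)^2\varepsilon\Big),\qquad 0\le\sigma\le s.$$

Gronwall's inequality and $|x-\bar x|\le s\varepsilon$ give (20). ∎

For an integer $\Lambda\ge1$, call a cycle *$\Lambda$-quiet* if $\omega_l\le e^{-40K_1^2\Lambda}$ on every window that meets it.

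**Lemma 4.** *In a $\Lambda$-quiet cycle of level $j$, every hold lasts at least $\min\{j,\Lambda\}$, and $|\xi|\le e^{-\min\{j,\Lambda\}}$ throughout. If the cycle starts at $t_a$ and ends at $t_b$, then*

$$|\xi(t_b)|\le\max\{\tfrac34|\xi(t_a)|,\ e^{-\Lambda}\}. \tag{21}$$

*Proof.* Put $\Lambda'=5K_1\Lambda$ and $\varepsilon=e^{-8K_1\Lambda'}$.

*Case $j\le\Lambda'$.* The elapsed time $s$ satisfies $s+1\le2\Lambda'+3\le5\Lambda'$. By Lemma 3(b), both the deviation from the plan and the change in $G(x,\hat\theta)$ are at most

$$e^{-3K_1\Lambda'}\le e^{-\Lambda'-2}\le e^{-j-2}.$$

Thus $|\xi|\le2e^{-j-2}<e^{-H}$, and neither (15) nor (16) occurs. Both holds last $H\ge j$. Finally, $|\xi(t_b)|\le\frac12|\xi(t_a)|+\frac14e^{-\Lambda}$, which implies (21).

*Case $j>\Lambda'$.* By (14)–(16), every hold that is applied starts at a time $t_k$ with

$$|\xi(t_k)|\le e^{-\Lambda'},\qquad |\tau-G(x(t_k),\hat\theta(t_k))|\le e^{-\Lambda'}.$$

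Apply (20) with $t_0=t_k$, $\zeta\equiv0$ and $\tau^p=G(x(t_k),\hat\theta(t_k))$. For $s\le\Lambda$, as long as the hold lasts,

$$|\xi(t_k+s)|\le3e^{2K_1\Lambda-\Lambda'}<e^{-\Lambda}\le e^{-s}.$$

So the hold lasts at least $\Lambda$. After that time, (15) keeps $|\xi|\le e^{-\Lambda}$ up to and including the end of the hold. ∎

We can now state the main result.

**Theorem 1.** *Consider (1) under P1–P3 and Assumptions 1–2, with the communication of Definition 1 and (2), the virtual systems (4), and the controller above. Suppose (5) holds. For all initial states and all $f_z\in\mathcal L_2$, the solution exists on $[0,\infty)$, and the following claims hold.*

1. *The velocities $\dot q_z,\dot x_z$ and the errors $q_z-x_z$, $x_m-(x_{si}-\gamma_i)$, $q_m-(q_{si}-\gamma_i)$ are bounded and tend to zero. The torques and the parameter estimates are bounded.*
2. *Every hold of every manipulator lasts at least $1/K$.*
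3. *For every integer $J\ge1$, each manipulator has at most $e^{KJ}$ holds shorter than $J$ on all of $[0,\infty)$. Consequently, its inter-event times tend to infinity, unless it has only finitely many events, and $\mathcal N_z(t)=O(t/\ln t)$.*
4. *If $\delta_0>0$ and $\inf_k(s_{k+1}-s_k)>0$, then $O(t^{5/6})$ packets are sent in $[0,t]$.*

*Here $K$ depends on the initial states and the forces only through an upper bound on their Euclidean and $\mathcal L_2$ norms, respectively.*

*Proof.* Fix a manipulator. By Lemma 2, each window meets at most $K$ cycles. By (17) and Markov's inequality,

$$\#\{\text{cycles that are not }\Lambda\text{-quiet}\}\le Ke^{520K_1^2\Lambda}. \tag{22}$$

**Claim 2.** We first bound the number of episodes. If episode $\iota\ge e^{K_1}$ ends, then $|\xi|\le e^{-K_1}$ at that time. By (21), $K_1$-quiet cycles preserve this inequality at their endpoints. By Lemma 3(a), it makes level 1 admissible. So another episode can start only after a cycle that is not $K_1$-quiet. By (22), there are at most $K$ episodes.

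Consequently there is $c_0\ge1/K$ such that any episode ends at an event of (12) with $|\xi|\le c_0$. Events in an episode are at most one time unit apart, and $\xi$ is Hölder. An episode still running after a time $s$ therefore has $\int|\xi|^{13}\ge(s-K)/K$. By (17), every episode lasts at most $K$.

Now (19) bounds the holds in episodes below by $1/K$. Lemma 2 does the same for cycles. This proves Claim 2, and shows that all episodes together contain at most $K$ holds.

**Claim 3.** Put $\Lambda=K_1J$. Call a cycle *regular* if it is $\Lambda$-quiet and starts with $|\xi|\le e^{-\Lambda}$. By Lemma 3(a), its level is at least $J$. By Lemma 4, its holds last at least $J$, and $|\xi|\le e^{-J}$ throughout it.

Consider a maximal run of consecutive $\Lambda$-quiet cycles with no episode between them. It starts with $|\xi|\le1$, and $(3/4)^4<e^{-1}$. By (21), all its cycles after the first $4\Lambda$ are regular. Each run follows an episode or a cycle that is not $\Lambda$-quiet. By (22), the number of cycles that are not regular is at most

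$$K(4\Lambda+1)e^{520K_1^2\Lambda}\le e^{KJ}.$$

A cycle has at most two holds, so the first assertion follows. It implies that the inter-event times diverge if there are infinitely many events. It also gives

$$\mathcal N_z(t)\le1+e^{KJ}+t/J.$$

For large $t$, take $J=\lfloor(\ln t)/(2K)\rfloor$ to obtain $\mathcal N_z(t)=O(t/\ln t)$.

**Claim 1.** Suppose there are infinitely many events. For each $J$, all late cycles are regular, so eventually $|\xi|\le e^{-J}$. If there are finitely many events, the last hold belongs to a cycle in which (15) never occurs. In both cases $\xi\to0$. Lemma 2 supplies $D\to0$ and all the required bounds.

**Claim 4.** Let $n_j$ be the $\mathcal L_2$ norm of $\operatorname{col}\{w_z\}$ on $[j^3,(j+1)^3]$. Since $D$ is bounded and $\delta=0$ on $[j^3,j^3+j]$, iterating (7) gives

$$D(j^3+j)\le K(2^{-j/L}+n_j).$$

Until the next transmission, every $\pi_z$ stays in $\mathcal B(j^3+j)$. By variation of constants in (6) and the Cauchy–Schwarz inequality, $y_z$ and $x_z$ stay within $Kn_j$ of this box until that transmission or time $(j+1)^3$. All transmission errors are then at most $K(2^{-j/L}+n_j)$.

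For large $j$, a transmission in $(j^3+j,(j+1)^3)$ therefore requires $n_j\ge j^{-1/4}/K$. As $\sum_jn_j^2\le K$, this happens for $O(J^{1/2})$ indices $j\le J$. Each of these intervals contains $O(J^2)$ slots. The intervals $[j^3,j^3+j]$, $j\le J$, together contain $O(J^2)$ slots. Thus $O(J^{5/2})$ packets are sent before time $(J+1)^3$. ∎

**Remark 1.** Claim 1 contains all the limits asserted in [1, Theorems 1 and 2], and Claim 2 resolves [1, Remark 2]. The LMIs of [1, Theorem 1] cannot hold for all delays at fixed gains. Their $(1,1)$ block, together with their principal submatrix in blocks 2 and 3, forces

$$(h+d_m)^2<\frac{4\alpha_m\alpha_{si}}{\beta_m\beta_{si}},$$

where $d_m$ is the forward delay bound. Here one choice of gains serves every finite $h$ and $d$.

**Remark 2.** The scheme is bilateral and has no preset target position. Suppose the estimates are exact, the registers are up to date, and the virtual systems are at rest under constant forces below the saturation level. Then (4) and (11) give the steady-state force balance

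$$\frac{g_m}{\beta_m}f_m+\frac1N\sum_{i=1}^N\frac{g_{si}}{\beta_{si}}f_{si}=0.$$

As with other adaptive gravity compensators, the identifier may attribute part of a sustained force to gravity.

### C. A lower bound on the number of events

Take $n=1$, $N=2$, $\gamma_{1,2}=\pm2\pi/3$, and three identical pendulums

$$\ddot q_z+\sin q_z=\tau_z+f_z. \tag{23}$$

They satisfy P1–P3. In every synchronized configuration, at least one of them is within $\pi/3$ of the upright position.

**Theorem 2.** *Fix an initial state of (23). Consider a deterministic causal controller with piecewise constant torques, having finitely many events in bounded intervals, that achieves (3) for all $f_z\in\mathcal L_2\cap\mathcal L_\infty$. It may be centralized, know the model, and measure the forces without delay. Then there are forces with arbitrarily small $\mathcal L_2$ and $\mathcal L_\infty$ norms for which*

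$$\liminf_{t\to\infty}\ \frac{\ln t}{t}\sum_{z\in\mathcal M}\mathcal N_z(t)\ \ge\ \frac14 .$$

*Proof.* Put $\varepsilon=1/100$ and fix $0<a\le\varepsilon$. Call a state *good* if all $|\dot q_z|$ and $|q_m-(q_{si}-\gamma_i)|$ are at most $\varepsilon$. Define blocks $I_l=[b_l,b_{l+1})$, $l\ge2$, by $b_2=0$ and $b_{l+1}=b_l+4\ln l$.

Fix any state at $b_l$ and any constant torques. Let $q^\pm$ be the solutions on $I_l$ with all three forces equal to $\pm a/l$. We claim that, for $l$ beyond a threshold depending only on $a$, they cannot both be good throughout $I_l$.

Suppose they are. One of the angles $q_m(b_l)$, $q_m(b_l)\pm2\pi/3$ has cosine at most $-\frac12$. So some pendulum has $\cos q(b_l)\le-0.49$. Integrating its equation over a unit subinterval containing $t$ gives

$$|\sin q^\pm(t)-\tau|\le4\varepsilon,\qquad t\in I_l.$$

Hence $\cos^2q^\pm(t)\ge0.49^2-16\varepsilon>\frac1{16}$. By continuity, both solutions remain in the same component of $\{q:\cos q<-\frac14\}$. Their difference $\Delta=q^+-q^-$ satisfies

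$$\ddot\Delta=k(t)\Delta+2a/l,\qquad k(t)\ge\tfrac14,\qquad \Delta(b_l)=\dot\Delta(b_l)=0.$$

Comparison with $k\equiv\frac14$ gives $\dot\Delta(b_l+s)\ge(4a/l)\sinh(s/2)$. At the end of the block this bound equals $2a(l-l^{-3})$, which exceeds $2\varepsilon$ for large $l$. But good states have $|\dot\Delta|\le2\varepsilon$. This proves the claim.

Now construct the forces block by block. By causality, the earlier blocks determine the state at $b_l$ and the torques $\tau_z(b_l^-)$. For large $l$, choose the sign for which keeping these torques produces a state in $I_l$ that is not good. On the earlier blocks choose the plus sign. Then

$$|f_z|\le a,\qquad \|f_z\|_2^2=4a^2\sum_{l\ge2}\frac{\ln l}{l^2}<\infty.$$

The controller achieves (3) for these forces, so the state is eventually always good. Every sufficiently late block must therefore contain an event. Since $b_l\sim4l\ln l$, the number of blocks in $[0,t]$ is asymptotic to $t/(4\ln t)$. ∎

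**Remark 3.** The bound $e^{KJ}$ in Claim 3 of Theorem 1 cannot in general be replaced by $e^{o(J)}$. Otherwise, taking $J=\lceil c\ln t\rceil$ with $c$ arbitrarily large would give $\mathcal N_z(t)=o(t/\ln t)$, contrary to Theorem 2.

## IV. Discussion

Both theorems rest on the same balance. A hold of length $J$ can amplify a perturbation exponentially in $J$. It is safe when the perturbation is exponentially small, and finite energy leaves only exponentially many windows in which this fails. The parameters need not converge, because the plans require only that the estimated model explain the observed motion.

The results have limits. Theorem 1 concerns the controller of Section III, not the unmodified law of [1]. This controller needs more computation: one convex program per time unit and finitely many model simulations per planning time. Its minimum inter-event time depends on the size of the initial states and forces, and the constants are not optimized. Local measurements are assumed exact.

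Stability is meant as boundedness and convergence of the errors. We make no claim of Lyapunov stability, and the common position may drift when the forces are not integrable. As in [1], the forces have finite energy, so sustained contact is not covered. The packet bound in Claim 4 is not claimed to be optimal.

## V. Conclusion

Uncertain revolute SMMS teleoperators under square-integrable forces can be synchronized over a TOD network with arbitrary bounded delays and slot spacing. The torque updates have a positive minimum separation, their spacing tends to infinity, and their number is $O(t/\ln t)$. This order is optimal in the worst case for deterministic causal controllers with piecewise constant torques. Measurement noise and sustained contact with the environment remain to be treated.

## References

[1] Y. Li, C. Li, K. Liu, J. Dong, and R. Johansson, "Event-triggered control and communication for single-master multi-slave teleoperation systems with Try-Once-Discard protocol," *IEEE Trans. Cybern.*, 2025; arXiv:2510.02072.

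[2] Y. Li, K. Liu, W. He, Y. Yin, R. Johansson, and K. Zhang, "Bilateral teleoperation of multiple robots under scheduling communication," *IEEE Trans. Control Syst. Technol.*, 2020; arXiv:1804.04290.

[3] G. C. Walsh, H. Ye, and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, 2002.

[4] H. Wang, "Towards manipulability of interactive Lagrangian systems," arXiv:1806.06723.

[5] A. Abdessameud, I. G. Polushin, and A. Tayebi, "On the synchronization of second-order nonlinear systems with communication constraints," arXiv:1505.01246.

[6] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. IEEE Conf. Decision and Control*, 2004.

[7] A. V. Proskurnikov and G. Calafiore, "New results on delay robustness of consensus algorithms," arXiv:2009.02714.

[8] Q. Liu, M. Ye, J. Qin, and C. Yu, "Event-triggered algorithms for leader-follower consensus of networked Euler-Lagrange agents," arXiv:1705.07305.

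[9] L. Zhu and Z. Chen, "A sampling control framework and applications to robust and adaptive control," arXiv:2204.13855.

[10] R. H. Middleton and G. C. Goodwin, "Adaptive computed torque control for rigid link manipulators," *Systems & Control Letters*, 1988.

[11] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833.

[12] H.-F. Chen, *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[13] A. De Luca and R. Mattone, "Sensorless robot collision detection and hybrid force/motion control," *Proc. IEEE Int. Conf. Robotics and Automation*, 2005.

[14] X. Wang and M. D. Lemmon, "Event design in event-triggered feedback control systems," *Proc. IEEE Conf. Decision and Control*, 2008.

[15] R. E. Kalman, Y. C. Ho, and K. S. Narendra, "Controllability of linear dynamical systems," *Contributions to Differential Equations*, 1963.
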